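# Causal Features in Strategic Classification at Every Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents adapt to a classifier, and only some of their features affect their outcomes, an institution must decide whether to use the other, spurious features. Góis et al. (2026) proved that a causal classifier has zero post-adaptation error if outcomes are deterministic and monotone, ambiguity is bounded, and the agents' budget is at least the width of the ambiguous region, called the max-gap. We extend this theorem in three ways. First, without any of these conditions, we bound the error of a causal classifier in terms of the least error of any classifier. The bound contains their theorem and is asymptotically sharp for every joint law of the confounder and the spurious features. Second, under regularity conditions, we show that their classifier is already exactly optimal at budgets below the max-gap, and can be so even when the max-gap is infinite. Finally, we show that some such conditions are needed: with a binary confounder and Gaussian spurious features, an optimal causal classifier exists only once the budget reaches the max-gap.

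## 1 INTRODUCTION

People who are judged by a classifier have reason to change what it sees (Hardt et al., 2016). Changes to causal features can improve their outcomes, whereas changes to spurious features alter only the prediction (Miller et al., 2020). Spurious features nevertheless carry information about unobserved causes of the outcome. In this paper, we study how much accuracy an institution gives up by ignoring them.

Góis et al. (2026, Theorem 4.6) show that it gives up nothing when every agent with an uncertain outcome can afford to make success certain. Their result does not apply if a small fraction of agents fall short, or if success is never certain, as with logistic or Gaussian noise. They leave optimality in these cases open.

We first give a guarantee for every budget $e$ and a general outcome mechanism. In its simplest form, one causal classifier has error at most $\sqrt{2\,\mathrm{OPT}_e/\alpha}$ at all budgets $\delta\ge e$. Here $\mathrm{OPT}_e$ is the least error of any classifier at budget $e$, and $\alpha$ is the overlap between the laws of the spurious features across latent states. Neither the exponent nor the constant can be improved. The earlier theorem is the case in which the bound is zero.

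We then turn to exact optimality. Under regularity conditions, accepting only the points where success is certain is optimal among all classifiers at budgets too small for zero error. For $L_p$ costs with $1<p<\infty$, we determine the order of how far below the max-gap this guarantee extends. The tails of the spurious features matter: in a binary model, optimality begins strictly below the max-gap if their noise is logistic, and exactly at it if their noise is Gaussian.

## 2 RELATED WORK

The closest work is Góis et al. (2026), whose model we use. It builds on the causal accounts of strategic classification by Miller et al. (2020) and Horowitz and Rosenfeld (2023). Besides the zero-loss theorem, Góis et al. analyze one two-dimensional example, partly by grid search, in which a causal classifier is the best *linear* classifier below the max-gap. Our comparisons are with nonlinear classifiers too, in any dimension.

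Attias et al. (2025) observed that conservative classifiers can reach zero error when agents improve. Sharma and Sun (2025) extend that theory, including to halfspaces with bounded label noise. Shrivastava et al. (2026) learn linear classifiers under stochastic single-index outcomes. These papers concern learnability and do not compare causal classifiers with those that use proxies for a confounder. Ahmadi et al. (2022) study how one acceptance criterion can divert agents from improving towards another, an effect that drives our lower bounds. Our level-set classifiers resemble improvement-focused recourse, which targets a prescribed probability of success (König et al., 2023).

Several tools are borrowed. The quantity $\kappa$ below is a variant of the Ky Fan metric, $T$ is an averaged Neyman–Pearson trade-off function (see Dong et al., 2022), and $\alpha$ is Doeblin's coefficient. Screening by a costly but unproductive action is the ordeal idea of Nichols and Zeckhauser (1982). Lemma C.1 is a weighted form of the contraction argument of Kneser (1951) for parallel sets. We prove the versions that we need.

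## 3 SETTING

An agent has features $X=(X_c,X_s)$ with law $\mu$ on a closed set $\mathcal X=\mathcal X_c\times\mathcal X_s\subseteq\mathbb R^d$, and a latent state $U$ in a standard Borel space. The causal graph is $X_c\to Y\leftarrow U\to X_s$, so the **causal features** $X_c$ are independent of the pair formed by $U$ and the **spurious features** $X_s$.

An agent in state $u$ whose causal features end at $z$ has outcome $Y=1$ with probability $g(z,u)$. We assume only that $g$ is measurable, and upper semicontinuous in $z$. This covers both $\mathbf 1\{y_{\rm sco}(z,u)\ge0\}$ and $\sigma(y_{\rm sco}(z,u))$ for any continuous score $y_{\rm sco}$, where $\sigma$ is the sigmoid. Write
$$\eta(z)=\mathbb E\,g(z,U),\qquad \eta(z\mid s)=\mathbb E[g(z,U)\mid X_s=s].$$
By Fatou's lemma, $\eta$ is upper semicontinuous.

We identify a classifier with its acceptance set $A\subseteq\mathcal X$, taken to be closed so that best responses exist. It is **causal** if $A=C\times\mathcal X_s$ for some $C$. The cost of adapting is the $L_p$-norm $\|\cdot\|$, with $1\le p\le\infty$. Let $r_A(x)$ be the distance from $x$ to $A$, with $r_\varnothing=\infty$.

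An agent with budget $\delta$ moves to a nearest point of $A$ if $r_A(x)\le\delta$. Otherwise it stays and is rejected. Ties are broken by a measurable function of $x$. Against a causal classifier, the new causal features depend only on $x_c$.

The post-adaptation loss $L_\delta(A)$ is the probability that the decision differs from the outcome after this move. Let $\mathrm{OPT}_\delta$ be its infimum over all classifiers, and $\mathrm{OPT}^{\rm c}_\delta$ its infimum over causal ones. Our causal classifiers are the level sets
$$A_\tau=\{x\in\mathcal X:\eta(x_c)\ge1-\tau\},\qquad S=A_0 .$$
We call the points of $S$ *safe*. The *gap* is
$$\Gamma=\inf\{e\ge0:\ \mathbb P(\eta(X_c)>0,\ r_S(X)>e)=0\}\in[0,\infty].$$
This is the max-gap with null sets ignored. Under the assumptions of Góis et al., every point with $\eta>0$ lies within their finite max-gap of $S$, so $\Gamma$ is at most that number.

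**Main idea.** Each agent is either rejected or sent to a point within reach. The better of these two options gives a per-agent error that controls both our upper and our lower bounds. For exact optimality we also use the fact that an institution cannot choose who takes up an offer. An unsafe point accepted for the sake of agents who cannot reach $S$ also attracts agents who would have been classified correctly.

## 4 LOSS OF CAUSAL CLASSIFIERS AT EVERY BUDGET

We begin by measuring the ambiguity that a given budget cannot remove.

**Definition 4.1.** (Residual ambiguity) For $e\ge0$ and $z\in\mathcal X_c$, let
$$a_e(z)=\min\Big\{\eta(z),\ 1-\max_{z'\in\mathcal X_c,\ \|z'-z\|\le e}\eta(z')\Big\},\qquad 
\kappa(e)=\min_{\tau\ge0}\big\{\tau+\mathbb P(a_e(X_c)>\tau)\big\}.$$
Both extrema are attained, by semicontinuity. Let $\tau_e$ be a minimizing $\tau$.

Since $a_e\le1/2$, we have $\kappa(e)\le1/2$. Next we measure how far observing $X_s$ can reduce an error probability.

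**Definition 4.2.** (Trade-off of the spurious features) For $a\in[0,1]$, let
$$T(a)=\inf\big\{\mathbb E\,\phi(U,X_s):\ \mathbb E\,\phi(U,s)\ge a\ \text{ for every } s\in\mathcal X_s\big\},\qquad \Theta(c)=\int_0^cT(a)\,da,$$
where $\phi$ ranges over measurable $[0,1]$-valued functions. The *overlap* $\alpha$ is the supremum of $\nu(\mathcal X_s)$ over measures $\nu$ with $P_{U,X_s}\ge P_U\otimes\nu$.

The function $T$ is nondecreasing and satisfies $\alpha a\le T(a)\le a$. For finite $U$ with conditional densities $p(s\mid u)$, the overlap is $\int\min_up(s\mid u)\,ds$. It equals $1$ for uninformative spurious features.

**Theorem 4.3.** (Causal $\ell_{0-1}$ guarantee at every budget) *For every $e\ge0$:*

1. *the causal classifier $A_{\tau_e}$ has $L_\delta(A_{\tau_e})\le\kappa(e)$ for all $\delta\ge e$;*
2. *every classifier $A$ has $L_\delta(A)\ge\Theta(\kappa(e))$ for all $\delta\le e$.*

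*Consequently $\Theta\big(\sup_{\delta\ge e}L_\delta(A_{\tau_e})\big)\le\mathrm{OPT}_e$. In particular, if $\alpha>0$,*
$$\sup_{\delta\ge e}L_\delta(A_{\tau_e})\le\sqrt{2\,\mathrm{OPT}_e/\alpha}.\tag{1}$$
*Proof in Appendix A.*

**Corollary 4.4.** (Exact threshold for zero loss) *We have $L_\delta(S)=0$ for every $\delta\ge\Gamma$. If $\alpha>0$, then $\mathrm{OPT}_\delta>0$ for every $\delta<\Gamma$. Proof in Appendix A.*

The first statement recovers the theorem of Góis et al. without monotonicity, and the second is its converse.

Theorem 4.3 also applies when there are no safe points. Suppose that $\mathcal X_c$ is a whole Euclidean space and $\eta(z)=\Lambda(w\cdot z)$, where $\Lambda$ is the continuous distribution function of a symmetric law. With $\|w\|_*$ the dual norm,
$$a_e(z)=\min\{\Lambda(w\cdot z),\ \Lambda(-w\cdot z-e\|w\|_*)\}\le\Lambda(-e\|w\|_*/2).$$
Hence $\kappa(e)\le\Lambda(-e\|w\|_*/2)$. For logistic or Gaussian noise, the loss decays at least exponentially in the budget.

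The next result shows that $\Theta$ is the right comparison function, whatever the spurious features reveal.

**Theorem 4.5.** (Sharpness) *Let $p<\infty$ and $\mathcal X_s=\mathbb R^{d_s}$ with $d_s\ge1$. Fix any law of $(U,X_s)$, any $c\in(0,1/2]$ and any $\varepsilon>0$. There are a causal feature space, a law of $X_c$, a mechanism $g$ and a budget $e>0$ such that*
$$\kappa(e)=c,\qquad \mathrm{OPT}^{\rm c}_e\ge c(1-c),\qquad \mathrm{OPT}_e\le\Theta(c)+\varepsilon .$$
*Proof in Appendix B.*

So both parts of Theorem 4.3 are tight on the same instance, up to $\varepsilon$ and the factor $1-c$.

For finite $U$ and $a\le\min_u\mathbb P(U=u)$, we have $T(a)=\alpha a$. To see this, let $u(s)$ minimize $p(s\mid u)$ and take $\phi(u,s)=a\mathbf 1\{u=u(s)\}/\mathbb P(U=u)$. Letting $\varepsilon\to0$ and then $c\to0$ shows that the constant in (1) is optimal for every such law with $\alpha>0$.

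The mechanism in Theorem 4.5 is neither continuous nor monotone. However, the square root is already needed under all the assumptions of Góis et al.

**Proposition 4.6.** (Square root in a monotone model) *For every $p\in[1,\infty]$ and $c\in(0,1/2]$, there is a model with deterministic outcomes, a linear score, binary $U$, finite max-gap and $\alpha=1$, in which $\mathrm{OPT}^{\rm c}_1\ge c(1-c)$ and $\mathrm{OPT}_1\le c^2$. Proof in Appendix B.*

Here the spurious feature carries no information. It helps as an ordeal: an unsafe point can be made expensive enough that only agents who cannot reach $S$ use it.

## 5 EXACT OPTIMALITY BELOW THE MAX-GAP

The ordeal in Proposition 4.6 works because no agent starts near the unsafe accepted point. We now exclude this, and also require that unsafe points carry a definite risk.

**Assumption 5.1.** (Regular ambiguity) There are constants $0\le\theta<\lambda\le1$, $0<\gamma<\infty$ and $0\le M<\infty$ such that:

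- (a) $\eta(z\mid s)\le1-\lambda$ for all $s$ and all $z$ with $\eta(z)<1$;
- (b) $\eta(x_c\mid x_s)\le\theta$ for $\mu$-almost every $x$ with $r_S(x)>\gamma$;
- (c) $\mathcal X$ is convex, and $\mu$ has a positive density on $\mathcal X$ whose logarithm is $M$-Lipschitz.

We write $\beta=\lambda-\theta$ and $D=d+M\gamma$.

If $0<\Gamma<\infty$, then (b) holds automatically with $\gamma=\Gamma$ and $\theta=0$. For (a) and (c), suppose for example that $U$ is finite, outcomes are deterministic, $X_c$ is logistic or uniform on a convex body, and $X_s$ is a function of $U$ plus independent logistic or Laplace noise. Then the log-density is Lipschitz and all posterior probabilities of $U$ are bounded below, so both conditions hold.

**Theorem 5.2.** (Causal $\ell_{0-1}$-optimality below the gap) *Under Assumption 5.1, the causal classifier $S$ satisfies $L_\delta(S)=\mathrm{OPT}_\delta$ for every $\delta\ge e^*$, where*
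$$e^*=\gamma\Big(1-\frac{\beta}{K_pD}\Big)\quad\text{if }1<p<\infty,\qquad\quad e^*=\gamma\Big(1-\frac{\beta^2}{20D}\Big)\quad\text{if }p\in\{1,\infty\}.$$
*The finite constant $K_p$ depends only on $p$, and $K_2=2$. Proof in Appendix C.*

With $\gamma=\Gamma$, the threshold $e^*$ is strictly below the max-gap. On $[e^*,\Gamma)$ the classifier $S$ has positive loss, yet no classifier does better. No convexity, smoothness or monotonicity is required of $S$ or of its competitors.

The threshold can be finite even when $\Gamma=\infty$. Let $Y=\mathbf 1\{X_c+U\ge0\}$, with $X_c$ logistic and $U$ geometric on $\{0,1,\dots\}$. Let $X_s$ be $\min(U,1)$ plus logistic noise. Every $x_c<0$ is ambiguous, so $\Gamma=\infty$. The posterior of $U$ is within a constant factor of its prior, which gives (a), and also (b) for large $\gamma$. Condition (c) holds as before.

For $1<p<\infty$, the order $\beta/D$ cannot be improved.

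**Proposition 5.3.** (Sharp order of the threshold) *For all $d\ge2$ and $0<\lambda\le1/4$, there is a deterministic monotone model satisfying Assumption 5.1 with $\gamma=\Gamma=1$, $\beta=\lambda$ and $D=d$, in which $S$ is not optimal for any $\delta\le1-2\lambda/(d-1)$. Proof in Appendix C.*

## 6 NECESSITY OF THE MAX-GAP FOR GAUSSIAN FEATURES

We now show that Assumption 5.1 cannot simply be dropped. Extreme values of a Gaussian spurious feature almost determine the latent state. This lets the institution improve on any causal classifier that makes errors.

**Theorem 6.1.** (Exact threshold for Gaussian spurious features) *Let $\mathcal X=\mathbb R^d$ and $1<p<\infty$. Suppose that:*

- *$g=\mathbf 1\{y_{\rm sco}\ge0\}$, where the score is continuous and nondecreasing in $x_c$ with respect to an orthant, and $S\neq\varnothing$;*
- *$X_c$ has a positive density, and $U$ takes finitely many values (at least two), each with positive probability;*
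- *given $U=u$, $X_s$ is Gaussian with mean $m_u$ and a fixed nonsingular covariance, and no $m_u$ lies in the convex hull of the others.*

*Then, for $\delta>0$, some causal classifier attains $\mathrm{OPT}_\delta$ if and only if $\delta\ge\Gamma$. Proof in Appendix D.*

For binary $U$, the condition on the means says only that they differ. The theorem therefore covers the deterministic model in the main experiments of Góis et al. The improving classifier is nonlinear, and its advantage may be very small.

## 7 CONCLUSION

We extended the zero-loss theorem for causal classifiers to arbitrary budgets, unbounded ambiguity, and stochastic or non-monotone outcomes, with an asymptotically sharp bound on the cost of ignoring spurious features. We also showed that exact optimality begins below the max-gap for regular populations, and at the max-gap for a class of Gaussian ones. Our results concern known populations and do not address estimation. Theorems 5.2 and 6.1 do not cover every model, and we do not know whether the quadratic dependence on $\beta$ is necessary for $p\in\{1,\infty\}$.

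---

# Supplementary Materials

## A Loss bounds at every budget

**Proof of Theorem 4.3.**

*1. Upper bound.* Fix $\tau\ge0$ and $\delta\ge e$, deploy $A_\tau$, and condition on $X_c=z$. The decision and the new causal features are functions of $z$, and $U$ is independent of $X_c$.

If the agent is accepted, it lands where $\eta\ge1-\tau$, so its error probability is at most $\tau$. If it is rejected, its error probability is $\eta(z)$. In that case no point within distance $e$ of $z$ has $\eta\ge1-\tau$, so the second entry in the minimum defining $a_e(z)$ exceeds $\tau$. Hence either $a_e(z)>\tau$ or $\eta(z)=a_e(z)\le\tau$.

In all cases the error probability is at most $\tau+\mathbf 1\{a_e(z)>\tau\}$. Taking expectations with $\tau=\tau_e$ proves part 1.

*2. Lower bound.* Fix $A$, $\delta\le e$ and $z\in\mathcal X_c$. Let $\phi_z(u,s)$ be the error probability of an agent with features $(z,s)$ and state $u$. If $(z,s)$ is rejected, then $\phi_z(u,s)=g(z,u)$. Otherwise $\phi_z(u,s)=1-g(z',u)$, where $z'$ depends only on $(z,s)$ and $\|z'-z\|\le e$.

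Either way, $\mathbb E\,\phi_z(U,s)\ge a_e(z)$ for every $s$. Therefore $\mathbb E\,\phi_z(U,X_s)\ge T(a_e(z))$, and independence gives
$$L_\delta(A)\ge\mathbb E\,T(a_e(X_c)).$$
By the definition of $\kappa$, we have $\mathbb P(a_e(X_c)>\tau)\ge\kappa(e)-\tau$ for all $\tau\ge0$. So $a_e(X_c)$ stochastically dominates $(\kappa(e)-\xi)_+$, where $\xi$ is uniform on $[0,1]$. Since $T$ is nondecreasing and $T(0)=0$, this gives $\mathbb E\,T(a_e(X_c))\ge\Theta(\kappa(e))$.

The remaining claims follow because $\Theta$ is nondecreasing and $\Theta(c)\ge\alpha c^2/2$. ∎

**Proof of Corollary 4.4.** We have $a_e(x_c)=0$ exactly when $\eta(x_c)=0$ or $r_S(x)\le e$. Since the minimum defining $\kappa$ is attained, $\kappa(e)=0$ if and only if $a_e(X_c)=0$ almost surely, that is, if and only if $e\ge\Gamma$. In that case $\tau_e=0$, and part 1 of Theorem 4.3 applies to $S$. If $\delta<\Gamma$ and $\alpha>0$, part 2 gives $\mathrm{OPT}_\delta\ge\alpha\kappa(\delta)^2/2>0$. ∎

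## B Sharpness of the loss bounds

**Proof of Theorem 4.5.** Fix an integer $N\ge1$ and a number $\zeta>0$. Put $a_i=ic/N$ for $0\le i\le N$.

*1. Discretizing the trade-off.* We find a finite Borel partition $C_1,\dots,C_J$ of $\mathcal X_s$ and functions $\phi_{ij}(u)\in[0,1]$ such that, for $1\le i\le N$ and all $j$,
$$\mathbb E\,\phi_{ij}(U)=a_i,\qquad \sum_j\mathbb E\big[\phi_{ij}(U)\mathbf 1\{X_s\in C_j\}\big]\le T(a_i)+4\zeta.\tag{2}$$
Choose $\phi_i$ admissible for $T(a_i)$ with $\mathbb E\,\phi_i(U,X_s)\le T(a_i)+\zeta$. Linear combinations of indicators of rectangles are dense in $L^1(P_{U,X_s}+P_U\otimes P_{X_s})$. After truncating to $[0,1]$ and passing to a common partition, we obtain functions $\sum_j\phi'_{ij}(u)\mathbf 1\{s\in C_j\}$ within $\zeta$ of $\phi_i$ in this norm.

Let $m_{ij}=\mathbb E\,\phi'_{ij}(U)$. Admissibility of $\phi_i$ gives $\sum_j\mathbb P(X_s\in C_j)(a_i-m_{ij})_+\le\zeta$. If $m_{ij}\ge a_i$, set $\phi_{ij}=(a_i/m_{ij})\phi'_{ij}$. Otherwise $m_{ij}<1/2$, and we set
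$$\phi_{ij}=\phi'_{ij}+\frac{a_i-m_{ij}}{1-m_{ij}}(1-\phi'_{ij})\le\phi'_{ij}+2(a_i-m_{ij}).$$
The choice of $\phi_i$, the approximation and the correction cost at most $\zeta$, $\zeta$ and $2\zeta$. This proves (2).

*2. Choosing the budget.* Take compact sets $Q_j\subseteq C_j$ with $\mathbb P(X_s\notin\bigcup_jQ_j)\le\zeta$. Choose $e>0$ so that distinct $Q_j$ are more than $2e$ apart.

Let $Z_j$ be a finite set within Hausdorff distance $e/2$ of $Q_j$, empty if $Q_j$ is empty. The law of $X_s$ has at most countably many atoms, so we may choose $Z_j$ to avoid them. Then, for some $b>0$, the event
$$E=\Big\{X_s\in\bigcup\nolimits_jQ_j\ \text{ and }\ X_s\text{ is at distance at least }b\text{ from }\bigcup\nolimits_jZ_j\Big\}$$
has probability at least $1-2\zeta$.

*3. The model.* Let $\mathcal X_c=\mathbb R^{N+1}$, with standard basis $v_0,\dots,v_N$. For $1\le i\le N$ and $1\le j\le J$, choose distinct numbers $t_{ij}\in(0,e)$ with $t_{ij}>t_{i'j'}$ whenever $i<i'$. Take them so close to $e$ that
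$$2t_{ij}^p>e^p,\qquad t_{ij}^p+b^p>e^p.\tag{3}$$
Put $z_0=ev_0$ and $z_{ij}=t_{ij}v_i$. By (3), two of these points are less than $e/2$ apart if they lie on the same axis, and more than $e$ apart otherwise.

Define $g(z_0,u)=1$, $g(z_{ij},u)=1-\phi_{ij}(u)$, and $g=0$ elsewhere. This is upper semicontinuous in $z$, and $\eta(z_{ij})=1-a_i$. Let $X_c=0$ with probability $1-c$, and $X_c=z_{i1}$ with probability $c/N$ for each $i\ge1$. Then $a_e(0)=0$ and $a_e(z_{i1})=a_i$, so $\kappa(e)=c$.

*4. Causal classifiers.* Given $C\times\mathcal X_s$, let $k$ be the largest $i$ such that some $z_{ij}$ lies in $C$. Set $k=0$ if there is none.

If $k\ge1$, an agent at $0$ is accepted at a point of norm at most $\max_jt_{kj}$. This point is neither $z_0$ nor a $z_{ij}$ with $i<k$, so the error probability is at least $a_k$. The same bound is trivial for $k=0$.

An agent at $z_{i1}$ with $i>k$ is either rejected or accepted where $g=0$. Its error probability is at least $1-a_i\ge1-c$. These agents have total mass $c-a_k$. The loss is therefore at least
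$$(1-c)a_k+(c-a_k)(1-c)=c(1-c).$$

*5. A classifier with spurious features.* Let
$$A=(\{z_0\}\times\mathcal X_s)\cup\bigcup_{i,j}(\{z_{ij}\}\times Z_j).$$
On $E$, by (3), an agent with $X_c=0$ can reach only $\{z_0\}\times\mathcal X_s$, and is classified correctly. An agent with $X_c=z_{i1}$ and $X_s\in Q_j$ can reach $\{z_{ij}\}\times Z_j$ at cost at most $e/2+e/2$, and can reach no other part of $A$. Its error probability is $\phi_{ij}(U)$. By (2), monotonicity of $T$ and $T(c)\le c\le1/2$,
$$L_e(A)\le2\zeta+\frac cN\sum_{i=1}^N\big(T(a_i)+4\zeta\big)\le\Theta(c)+\frac{c^2}N+4\zeta .$$
Take $N$ large and $\zeta$ small. ∎

**Proof of Proposition 4.6.** Let $\mathcal X=\mathbb R^2$ and $y_{\rm sco}=x_c-u$. Take the following three variables to be independent:

- $U=5/4$ with probability $c$, and $U=0$ otherwise;
- $X_c=0$ with probability $c$, and $X_c=1/2$ otherwise;
- $X_s$ is uniform on $[0,1/10]$.

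Consider $C\times\mathbb R$ at budget $1$. If $C$ misses $[0,1]$, agents at $0$ are rejected or move to some $x_c<0$, so their error probability is at least $1-c$. If $C$ meets $[0,1]$, agents at $1/2$ land in $[0,1]$, so their error probability is $c$. In both cases the loss is at least $c(1-c)$.

Now take $A=\{(0,1)\}\cup\{x_c\ge5/4\}$. Agents at $1/2$ pay $3/4$ to reach the half-plane and at least $9/10$ to reach $(0,1)$. They choose the half-plane and are classified correctly. Agents at $0$ move to $(0,1)$, where the error probability is $c$. Hence $L_1(A)=c^2$. ∎

## C Exact optimality below the max-gap

Assumption 5.1 is in force until the proof of Proposition 5.3. For a nonempty closed $F\subseteq\mathcal X$, a compact $Q\subseteq\mathcal X$ and $t\in(0,1]$, define the contraction of $Q$ towards $F$:
$$\Phi^F_t(Q)=\{z+t(x-z):\ x\in Q,\ z\in F,\ \|x-z\|=r_F(x)\}\subseteq\mathcal X .$$
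The admissible pairs $(x,z)$ form a compact set, so $\Phi_t^F(Q)$ is compact. By the triangle inequality, $z$ remains a nearest point of $F$ to $y=z+t(x-z)$. Thus $r_F(y)=t\,r_F(x)=r_F(x)-\|x-y\|$.

**Lemma C.1.** (Mass under contraction) *If $r_F\le\gamma$ on $Q$, then $\mu(\Phi^F_t(Q))\ge t^D\mu(Q)$.*

*Proof.* First let $F=\{z_1,\dots,z_n\}$ be finite, with $r_F\le R$ on $Q$. Assign each point to its nearest $z_i$ of least index. If $x$ is assigned to $z_i$ and $y=z_i+t(x-z_i)$, then
$$\|y-z_j\|-\|y-z_i\|\ge\|x-z_j\|-\|x-z_i\|\quad\text{for all }j,$$
so $y$ is also assigned to $z_i$. The pieces of $Q$ therefore have disjoint images. On each piece the map multiplies volume by $t^d$ and moves points by at most $(1-t)R$. Since $\exp(t-1)\ge t$,
$$\mu(\Phi_t^F(Q))\ge t^d\exp(-MR(1-t))\,\mu(Q)\ge t^{d+MR}\mu(Q).$$

For general $F$, take increasing finite sets $F_n\subseteq F$ with dense union. By Dini's theorem, $r_{F_n}\to r_F$ uniformly on $Q$. Any sequence of admissible pairs $(x_n,z_n)$ for $F_n$ is then bounded, and its limit points are admissible for $F$. So every open set $O\supseteq\Phi^F_t(Q)$ contains $\Phi_t^{F_n}(Q)$ for large $n$. The finite case gives $\mu(O)\ge t^{d+M\gamma}\mu(Q)$ in the limit. Outer regularity completes the proof. ∎

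For $1<p<\infty$, let $\psi(a)=\|a\|^p$, and let $B(a,b)=\psi(a)-\psi(b)-\nabla\psi(b)\cdot(a-b)$ be its Bregman divergence. In one dimension, define
$$K_p=\sup_{a\ne b}\frac{B(a,b)+B(b,a)}{B(a,b)}.$$
By homogeneity and evenness, it suffices to take $b=a-1$. The ratio is then continuous in $a$, and tends to $2$ as $|a|\to\infty$ by Taylor's theorem. Hence $2\le K_p<\infty$, and $K_2=2$. Summing over coordinates gives, in every dimension,
$$B(a,b)+B(b,a)\le K_pB(a,b).\tag{4}$$

**Lemma C.2.** (Star-shaped preference regions) *Let $1<p<\infty$ and $m=z+(w-z)/K_p$. If $\|x-z\|<\|x-w\|$, then $y_t=m+t(x-m)$ satisfies $\|y_t-z\|<\|y_t-w\|$ for all $t\in(0,1]$.*

*Proof.* Let $G(y)=\psi(y-w)-\psi(y-z)$. Put $a=y_t-z$ and $b=y_t-w$, so that $y_t-m=a-(a-b)/K_p$. Using $\nabla\psi(v)\cdot v=p\,\psi(v)$,
$$\begin{aligned}
t^p\frac{d}{dt}\big[t^{1-p}G(y_t)\big]&=(1-p)\big(\psi(b)-\psi(a)\big)+\big(\nabla\psi(b)-\nabla\psi(a)\big)\cdot\Big(a-\frac{a-b}{K_p}\Big)\\
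&=-B(a,b)+\frac{B(a,b)+B(b,a)}{K_p}.
\end{aligned}$$
This is nonpositive by (4). Hence $t^{1-p}G(y_t)\ge G(x)>0$ for $t\in(0,1]$. ∎

Given a classifier $A$ and a budget $\delta$, define
$$V=\{x\in\mathcal X: r_A(x)\le\delta,\ r_A(x)<r_S(x)\},\qquad W=\{x\in\mathcal X:\delta<r_S(x)\le\gamma\}.$$
Agents in $V$ are accepted by $A$ at an unsafe point. Agents in $W$ narrowly fail to reach $S$. The key step shows that the latter are always a small fraction of the former.

**Lemma C.3.** (Few of the attracted agents are near misses) *If $\delta\ge e^*$, then $\mu(V\cap W)\le\beta\,\mu(V)$.*

*Proof.* We may assume that $A$ and $S$ are nonempty and $\rho=\delta/\gamma<1$, since otherwise $V\cap W$ is empty. Contraction towards $A$ maps $V$ into $V$: it lowers $r_A$ by exactly the distance moved, and $r_S$ by at most that distance.

*1. The case $1<p<\infty$.* Put $t=1-K_p(1-\rho)$. Then $1-\beta/D\le t\le\rho$. If $t=0$, then $\beta=1$ and there is nothing to prove, so assume $t>0$.

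Let $Q\subseteq V$ be compact, and let $Q'=\Phi^A_{t/\rho}(Q)\subseteq V$. Define
$$Q_1=Q'\cap\{r_S>\gamma\},\qquad Q_2=Q'\cap\{r_S\le\gamma\},\qquad Q_3=\Phi^S_\rho(Q_2).$$
Here $Q_2$ is compact, and $r_S\le\delta$ on $Q_3$.

We claim that $Q_3\subseteq V$. A point of $Q_3$ has the form
$$y'=w+\rho(y-w),\qquad y=z+(t/\rho)(x-z),$$
where $x\in Q$, $z$ is a nearest point of $A$ to $x$, and $w$ is a nearest point of $S$ to $y$. Expanding,
$$y'=(1-\rho)w+(\rho-t)z+tx=m+t(x-m),\qquad m=z+(w-z)/K_p .$$
Since $x\in V$, we have $\|x-z\|<r_S(x)\le\|x-w\|$. Lemma C.2 now gives
$$r_A(y')\le\|y'-z\|<\|y'-w\|=r_S(y')\le\delta,$$
which proves the claim.

Thus $Q_1$ and $Q_3$ are disjoint subsets of $V\setminus W$. Applying Lemma C.1 twice and then Bernoulli's inequality,
$$\mu(V\setminus W)\ge\mu(Q_1)+\rho^D\mu(Q_2)\ge\rho^D\mu(Q')\ge t^D\mu(Q)\ge(1-\beta)\mu(Q).$$
Taking the supremum over compact $Q\subseteq V$ finishes this case.

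*2. The case $p\in\{1,\infty\}$.* Now $1-\rho\le\beta^2/(20D)$. Put
$$t=1-\frac\beta{2D},\qquad n=\lfloor4/\beta\rfloor,\qquad V'=V\cap\{r_A\le t\delta\}.$$
The map $\Phi_t^A$ sends compact subsets of $V$ into $V'$. By Lemma C.1 and inner regularity, $\mu(V')\ge t^D\mu(V)\ge(1-\beta/2)\mu(V)$.

Let $Q\subseteq V'\cap W$ be compact. For $0\le k\le n$, the set $\Phi^S_{\rho^k}(Q)$ lies in $\{\rho^{k+1}\gamma<r_S\le\rho^k\gamma\}$, so these $n+1$ sets are disjoint. Each contraction moves points by at most
$$n(1-\rho)\gamma\le\frac{\beta\gamma}{5D}\le\frac{\beta\delta}{4D}=\frac{(1-t)\delta}2,$$
where we used $\rho\ge4/5$. Every image point therefore satisfies $r_A\le(1+t)\delta/2<r_S$, and so lies in $V$.

Also $\rho^{kD}\ge1-nD(1-\rho)\ge1/2$. Lemma C.1 gives
$$\mu(V)\ge\frac{n+1}2\,\mu(Q)\ge\frac2\beta\,\mu(Q).$$
Hence $\mu(V'\cap W)\le(\beta/2)\mu(V)$. Adding $\mu(V\setminus V')\le(\beta/2)\mu(V)$ completes the proof. ∎

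**Proof of Theorem 5.2.** The classifier $S$ has no false positives, so
$$L_\delta(S)=\int_{\{r_S>\delta\}}\eta(x_c\mid x_s)\,d\mu(x).$$
Let $A$ be any classifier. Agents in $V$ are accepted outside $S$, so by (a) their conditional error probability is at least $\lambda$. Agents outside $V$ with $r_S>\delta$ have $r_A>\delta$, so both classifiers reject them. Dropping the errors of $A$ on all remaining agents and using (b),
$$L_\delta(A)-L_\delta(S)\ge\lambda\mu(V)-\int_{V\cap\{r_S>\delta\}}\eta(x_c\mid x_s)\,d\mu\ge(\lambda-\theta)\mu(V)-\mu(V\cap W).$$
This is nonnegative by Lemma C.3. ∎

**Proof of Proposition 5.3.** Let $X$ be uniform on $[-1,0]^{d-1}\times[0,1]$, with the last coordinate spurious. Let $U\in\{0,1\}$ be independent of $X$, with $\mathbb P(U=0)=\lambda$. Take $y_{\rm sco}=u-\|x_c\|$, which is nondecreasing on $\mathcal X_c$. Then $S=\{x_c=0\}$, and Assumption 5.1 holds with $\gamma=\Gamma=1$ and $\theta=M=0$.

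Let $v=\mathbb P(\|X_c\|\le1)>0$. For $0\le\delta\le1-2\lambda/(d-1)$,
$$L_\delta(S)=(1-\lambda)(1-\delta^{d-1})v\ge(1-\lambda)\big(1-\exp(-2\lambda)\big)v\ge2\lambda(1-\lambda)^2v>\lambda v.$$
The classifier $\{\|x_c\|\le1-\delta\}$ ends up accepting exactly the agents who start with $\|x_c\|\le1$. It errs only on such agents with $U=0$, so its loss is at most $\lambda v$. ∎

## D Gaussian spurious features

**Proof of Theorem 6.1.** If $\delta\ge\Gamma$, then $S$ has zero loss by Corollary 4.4. Let $0<\delta<\Gamma$, and let $A=C\times\mathcal X_s$ be causal. We construct a strictly better classifier.

The overlap is positive, so $L_\delta(A)>0$ by Corollary 4.4. Fix a state $u$ in which $A$ errs with positive probability. Let $P=\{z:y_{\rm sco}(z,u)\ge0\}$. This set is closed. By monotonicity and $S\ne\varnothing$, it contains a translate of an orthant.

By separation, there are $b>0$ and a linear functional $\ell$ of dual norm one such that $\ell(m_u)\ge\ell(m_{u'})+2b$ for all $u'\ne u$. For $t\in\mathbb R$, define the closed set
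$$A^{(t)}=\big(C\times\{\ell\le t\}\big)\ \cup\ \big((C\cap P)\times\mathcal X_s\big)\ \cup\ \big(P\times\{\ell\ge t+\delta\}\big).$$
Its first two parts are subsets of $A$.

If $A\neq\varnothing$, almost every $x$ has a unique nearest point in $A$. Indeed, $r_A$ is differentiable almost everywhere by Rademacher's theorem. At a point of differentiability $x\notin A$, the unit vector pointing from any nearest point to $x$ maximizes the functional $\nabla r_A(x)$ over the unit ball, with value $1$. Strict convexity of the ball makes this vector unique. Since $X$ has a density, we discard the exceptional set. The nearest point has the form $(z,x_s)$ with $z\in C$.

*1. Agents with $\ell(x_s)<t$ respond as before.* The third part is out of reach, and their nearest point in $A$, if there is one, belongs to the first part.

*2. Agents in state $u$ who were classified correctly remain so.* An agent that was rejected cannot reach the first two parts. It is rejected again or lands in the third part, where its outcome is positive. An agent that was accepted at $(z,x_s)$ with $z\in P$ still has this as its unique nearest point in the first two parts. It lands there or in the third part.

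*3. Some errors are corrected.* We find a set $E\subseteq\mathcal X_c$ of positive probability, not depending on $t$, with the following property: agents with $U=u$, $x_c\in E$ and $\ell(x_s)\ge t+b$ are misclassified by $A$ and classified correctly by $A^{(t)}$.

Suppose first that $C\subseteq P$. Then all errors in state $u$ are false negatives, so $E=\{z\in P:r_C(z)>\delta\}$ has positive probability. The agents in question can reach the third part and no other, and become true positives.

Suppose instead that $R=C\setminus P$ is nonempty. The continuous function
$$H(z)=\min\{\delta,\,r_{C\cap P}(z)\}^p-r_R(z)^p$$
is positive on $R$. It is negative at points of $P$ farther than $\delta$ from the complement of $P$, and such points exist. By the intermediate value theorem, the open set $E=\{0<H<b^p\}$ is nonempty, so it has positive probability.

Since $H>0$ on $E$, the agents in question land in $R$ under $A$ and are false positives. Every point of $A^{(t)}$ with causal part outside $P$ lies in $R\times\{\ell\le t\}$. Reaching it costs at least
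$$\big(r_R(x_c)^p+b^p\big)^{1/p}>\min\{\delta,\,r_{C\cap P}(x_c)\}.$$
Such a point is either unaffordable or farther than the second part, so these agents are no longer false positives. They are not false negatives either, because those with $x_c\in P$ can reach the third part.

*4. Comparison.* Steps 1–3 and independence give
$$L_\delta(A^{(t)})-L_\delta(A)\le\mathbb P\big(U\ne u,\ \ell(X_s)\ge t\big)-\mathbb P(X_c\in E)\,\mathbb P\big(U=u,\ \ell(X_s)\ge t+b\big).$$
The conditional laws of $\ell(X_s)$ are Gaussian with a common variance. By the choice of $\ell$, the first term is at most $\mathbb P(\ell(X_s)\ge t+2b\mid U=u)$. As $t\to\infty$, this is negligible compared with $\mathbb P(\ell(X_s)\ge t+b\mid U=u)$. The right-hand side is therefore negative for large $t$, and $A$ is not optimal. ∎
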